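\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsthm,amsmath,a4wide}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{Hyp}{Hypothesis}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem*{remi}{Remark}
\def\a{{\alpha}}
\def\p{{\mathbf P}}
\def\e{{\mathbf E}}
\def\eps{{\varepsilon}}

\begin{document}
\title{\textbf{A law of the single logarithm for fractional martingales}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
\begin{center}\textbf{Abstract}\end{center}
Let $M$ be a continuous local martingale with $\langle M\rangle_\infty=\infty$. Put $M^{(\a)}_t=\int_0^t(t-s)^\a dM_s$ and $V_t=\int_0^t(t-s)^{2\a}d\langle M\rangle_s$. For $\a>0$ we prove that $\limsup|M^{(\a)}_t|/\sqrt{V_t\log\langle M\rangle_t}\le1/\sqrt2$ almost surely. For $-\frac12<\a<0$ and a bounded integrand, the same holds with $1+V_t$ in place of $V_t$ and with the constant $2$. The logarithm is of optimal order for each of these $\a$, and each constant is the best one valid throughout its range of $\a$. The bounds come from a Bernstein inequality which is uniform in time and over monotone kernels. For $\a>0$, the strong law $M^{(\a)}_t/V_t\to0$ holds when $\log\langle M\rangle_t=o(V_t)$, and it can fail when $\log\langle M\rangle_t=O(V_t)$.
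\vspace{0.2cm}
\hrule
\vspace{0.1cm}
\footnotesize{\textbf{Keywords: }Fractional martingales, self-normalization, law of large numbers, concave majorant\\
\textbf{AMS Subject classifications: 60G22, 60G44, 60F15, 60E15}}
\end{minipage}
\end{center}

\section{Introduction}
Hu, Nualart and Song \cite{hns} associate with a continuous local martingale $M$, of bracket $A=\langle M\rangle$, the fractional martingale $M^{(\a)}_t=\int_0^t(t-s)^\a dM_s$. Saussereau \cite{sau} began the study of its deviation bounds and laws of large numbers, with a view to drift estimation in fractional diffusions. In this paper we determine the almost sure rate in the self-normalized law of large numbers.

At a fixed time $t$, the variable $M^{(\a)}_t$ is the terminal value of a local martingale whose bracket is $V^{(\a)}_t=\int_0^t(t-s)^{2\a}dA_s$. Hence, for every real $\kappa$,
\begin{equation}\label{fixed}
\e\exp\Big(\kappa M^{(\a)}_t-\frac{\kappa^2}2V^{(\a)}_t\Big)\le1 .
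\end{equation}
When $\a=0$ this extends to stopping times, and the sole assumption $A_\infty=\infty$ gives (see \cite{ry})
\begin{equation}\label{classic}
\limsup_{t\to\infty}\frac{|M_t|}{\sqrt{2A_t\log\log A_t}}=1,\qquad \frac{M_t}{A_t}\longrightarrow0\qquad\text{almost surely.}
\end{equation}

We ask what becomes of \eqref{classic} when $\a\ne0$. The iterated logarithm turns out to be replaced by a single one. Almost surely on $\{A_\infty=\infty\}$,
\begin{align}
\limsup_{t\to\infty}\frac{|M^{(\a)}_t|}{\sqrt{V^{(\a)}_t\log A_t}}&\le\frac1{\sqrt2}&&\text{if }\a>0,\label{plus}\\
\limsup_{t\to\infty}\frac{|M^{(\a)}_t|}{\sqrt{(1+V^{(\a)}_t)\log A_t}}&\le2&&\text{if }-\tfrac12<\a<0\text{ and }dA_t\le c\,dt.\label{minus}
\end{align}
For each such $\a$ the order $\log A_t$ is reached by a martingale whose integrand takes only the values $0$ and $1$. The two constants are approached as $\a\downarrow0$ and $\a\uparrow0$, although both upper limits vanish at $\a=0$.

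The upper bounds hold even if a monotone kernel is chosen after the path has been seen. For the lower bounds we show that a fixed kernel can imitate this hindsight. Freezing $M$ for a while changes the weights of all its past increments, and suitable pauses produce nearly the best monotone weights.

As an application we find the condition for the strong law. It is stated in \cite[Proposition 4]{sau} that $M^{(\a)}_t/V^{(\a)}_t\to0$ almost surely whenever $\a>0$ and $A_\infty=\infty$. The argument given there proves this with the different denominator $\int_0^t(t-s)^\a dA_s$, and we show that the statement itself is false. It holds under the condition $\log A_t=o(V^{(\a)}_t)$, in which $o$ cannot be replaced by $O$. This parallels the theorem and counterexample of Lai and Wei \cite{lw} in stochastic regression.

The self-normalized iterated logarithm laws of \cite{pkl} rest on an exponential supermartingale, which is missing here. Wu \cite{wu} has pointed out the same obstruction for discounted least squares. Maximal inequalities for Volterra integrals such as those of \cite{pan} use norms of the integrand and are not self-normalized. Stopped Brownian motions are used in \cite{vw} to disprove a maximal inequality for semigroup convolutions.

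Our main tools are the descriptions of concave majorants in \cite{gro} and \cite{apru}. The logarithmic growth of the squared $L^2$ norm of the slope of the Brownian concave majorant, which is the source of the number $1/\sqrt2$, goes back to Groeneboom \cite{gro}. The constant $2$ appears to be new. It should be compared with the constant $\sqrt2$ for moving windows of Gaussian variables, see \cite{shao}.

Section \ref{nota} contains the notations and the statements. The five remaining sections contain the proofs.

\section{Notations and main results}\label{nota}
Throughout, $M$ is a continuous local martingale with $M_0=0$ and $A=\langle M\rangle$. We write $M_t=B_{A_t}$, where $B$ is the Dambis--Dubins--Schwarz Brownian motion, and we call $A$ the clock. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

Let $\mathcal K^\uparrow$ and $\mathcal K^\downarrow$ be the sets of nondecreasing and of nonincreasing functions $K:[0,\infty)\to[0,\infty)$. For such a kernel we put
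$$M^K_t=\int_0^tK(t-s)\,dM_s,\qquad V^K_t=\int_0^tK(t-s)^2\,dA_s,\qquad K^*_t=\sup_{[0,t]}K .$$
These are Riemann--Stieltjes integrals, so they are defined for all $K$ and $t$ simultaneously. The set $I_y=\{s\in[0,t]:K(t-s)>y\}$ is an interval. If $M(I)$ and $A(I)$ denote increments over $I$, then
\begin{equation}\label{layer}
M^K_t=\int_0^{K^*_t}M(I_y)\,dy,\qquad V^K_t=\int_0^{K^*_t}2y\,A(I_y)\,dy .
\end{equation}
For $K(r)=r^\a$ we write $M^{(\a)}$ and $V^{(\a)}$. Every $\a>0$ is allowed, with no assumption on $M$. For $-\frac12<\a<0$ the kernel is unbounded and we use the following assumption.
\begin{Hyp}\label{hyp}
$M_t=\int_0^t\xi_s\,dW_s$, where $W$ is a Brownian motion and $\xi$ is progressively measurable and bounded by a constant $c_\infty$.
\end{Hyp}
Then $M$ is locally H\"older continuous of every order less than $\frac12$, and \eqref{layer} with $K^*_t=\infty$ gives the continuous version of $M^{(\a)}$ (see also \cite[Lemma 2.2]{hns}).

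We start with the deviation bound. For $0\le\theta<1$ let $\psi(\theta)=(1-\theta)^{-1/2}-1$.
\begin{theo}\label{bern}
Let $z\ge1$, $u\ge\rho>0$, $\theta\in(0,1)$ and $N=zu/\rho$. For a class $\mathcal K$ of kernels, let $E(\mathcal K)$ be the set where there exist $t\ge0$ and $K\in\mathcal K$ with
$$M^K_t>\sqrt{z\big(V^K_t+\rho(K^*_t)^2\big)}\quad\text{and}\quad A_t\le u .$$
Then, in outer probability,
$$\p\big(E(\mathcal K^\uparrow)\big)\le2\,(e^2N)^{\psi(\theta)/2}e^{-\theta z/2},\qquad
\p\big(E(\mathcal K^\downarrow)\big)\le4N\,(e^2N)^{\psi(\theta)/2}e^{-\theta z/2}.$$
\end{theo}
\begin{remi}
Let $D=\frac12\log(e^2N)$. If $z>D$, the best $\theta$ turns the first bound into $2\exp(-\frac z2+\frac32D^{2/3}z^{1/3}-D)$. The leading term $-z/2$ is that of the martingale case.
\end{remi}
Our main result consists of the next two theorems. We agree that $0/0=0$.
\begin{theo}\label{law}
The following hold almost surely on $\{A_\infty=\infty\}$.
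\begin{itemize}
\item[(i)] For every continuous local martingale,
$$\limsup_{t\to\infty}\ \sup_{K\in\mathcal K}\frac{|M^K_t|}{\sqrt{\big(V^K_t+(K^*_t)^2\big)\log A_t}}=
\begin{cases}1/\sqrt2&\text{if }\mathcal K=\mathcal K^\uparrow,\\ 2&\text{if }\mathcal K=\mathcal K^\downarrow.\end{cases}$$
\item[(ii)] Inequality \eqref{plus} holds for every $\a>0$. Under Hypothesis \ref{hyp}, inequality \eqref{minus} holds for every $\a\in(-\frac12,0)$.
\end{itemize}
\end{theo}
We call $M=\int\xi\,dW$ a \emph{switching martingale} if $\xi$ is adapted to the filtration of $W$, takes its values in $\{0,1\}$, and $A_\infty=\infty$ almost surely.
\begin{theo}\label{sharp}
\begin{itemize}
\item[(i)] For every $\a>0$ there are a constant $\gamma_\a>0$ and a switching martingale such that
$$\limsup_{t\to\infty}\frac{M^{(\a)}_t}{\sqrt{V^{(\a)}_t\log A_t}}\ge\gamma_\a\quad\text{almost surely,}$$
and $\gamma_\a\to1/\sqrt2$ as $\a\downarrow0$. If $r^\a$ is replaced by the kernel $\log(1+r)$, the same holds with the constant $1/\sqrt2$.
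\item[(ii)] For every $\a\in(-\frac12,0)$ there are a constant $\gamma_\a\ge\sqrt2$ and a switching martingale such that
$$\limsup_{t\to\infty}\frac{M^{(\a)}_t}{\sqrt{(1+V^{(\a)}_t)\log A_t}}\ge\gamma_\a\quad\text{almost surely,}$$
and $\gamma_\a\to2$ as $\a\uparrow0$. If $r^\a$ is replaced by the kernel $1/\log(e+r)$, the same holds with the constant $2$.
\end{itemize}
\end{theo}
We do not determine the best constant for each fixed $\a$. We can do so for $\a=1$, that is for $\int_0^tM_s\,ds$, and the answer shows that it depends on $\a$. Let $x_0=0.8399\ldots$ be the positive root of $x\varphi(x)=(1-x^2)\Phi(x)$. This is the constant in Shepp's optimal stopping problem \cite{shepp}.
\begin{prop}\label{one}
For $\a=1$, inequality \eqref{plus} holds with the constant $\sqrt{1-x_0^2}=0.5427\ldots$, and there is a continuous martingale with $A_\infty=\infty$ for which equality holds almost surely.
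\end{prop}
We turn to the law of large numbers. By \eqref{fixed}, $\p(|M^{(\a)}_t|\ge\eps V^{(\a)}_t,\ V^{(\a)}_t\ge v)\le2e^{-\eps^2v/2}$. So the weak law holds as soon as $V^{(\a)}_t\to\infty$. The strong law requires more.
\begin{theo}\label{slln}
\begin{itemize}
\item[(i)] Let $\a>0$, or let $\a\in(-\frac12,0)$ and assume Hypothesis \ref{hyp}. Then $M^{(\a)}_t/V^{(\a)}_t\to0$ almost surely on the event where $A_\infty=\infty$ and $\log A_t=o(V^{(\a)}_t)$.
\item[(ii)] Let $\a>0$ and $\eps>0$. There is a process $\xi$, adapted to the filtration of $W$ and bounded on bounded time intervals, such that $M=\int\xi\,dW$ satisfies almost surely
$$A_\infty=\infty,\qquad\log A_t\le\eps V^{(\a)}_t\ \text{ for all large }t,\qquad\limsup_{t\to\infty}M^{(\a)}_t/V^{(\a)}_t>0 .$$
\end{itemize}
\end{theo}
Finally, let $\beta=2/(1+2\a)$ and $\mathcal V_t=\int_0^t|\xi_s|^\beta ds$. Up to a constant factor this is the $\beta$-variation of $M^{(\a)}$ \cite[Theorem 2.6]{hns}. A weak law is stated in \cite[Proposition 2]{sau} when $\mathcal V_t$ grows faster than a power of $t$. For negative $\a$ we obtain a strong law under a logarithmic condition.
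\begin{prop}
Let $\a\in(-\frac12,0)$ and assume Hypothesis \ref{hyp}. Then $\sup_{s\le t}|M^{(\a)}_s|/\mathcal V_t\to0$ almost surely on $\{\mathcal V_t/\log t\to\infty\}$.
\end{prop}
\begin{proof}
On this event $A_\infty=\infty$, because $\mathcal V_t\le c_\infty^{\beta-2}A_t$. For $s\le t$ and $t$ large, H\"older's inequality gives
$$V^{(\a)}_s\le\frac{c_\infty^2}{1+2\a}+\mathcal V_t^{1+2\a}(\log t)^{-2\a}=O(\mathcal V_t).$$
Since $A_s\le c_\infty^2t$, inequality \eqref{minus} yields $\sup_{s\le t}|M^{(\a)}_s|=O(\sqrt{\mathcal V_t\log t})=o(\mathcal V_t)$.
\end{proof}
\begin{remi}
For $0<\a<\frac12$ even polynomial growth is not enough, contrary to \cite[Proposition 2]{sau}. Take a deterministic $\xi\in\{0,1\}$ with $\mathcal V_t=A_t\sim t^\a$. Then $M^{(\a)}_t$ is Gaussian with variance at least $(t/2)^{2\a}A_{t/2}$, which is much larger than $\mathcal V_t^2$.
\end{remi}

\section{Proof of Theorem \ref{bern}}
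We use the following theorem of Groeneboom \cite{gro}. Let $\lambda_i$ and $l_i$ be the slopes and the lengths of the faces of the least concave majorant of $B$ on $[0,\infty)$, and let $\zeta_i=\lambda_i\sqrt{l_i}$. Then the points $(\lambda_i,\zeta_i)$ form a Poisson process on $(0,\infty)^2$ with intensity $\lambda^{-1}d\lambda\;2\varphi(\zeta)d\zeta$. For $\lambda>0$ we put
$$S(\lambda)=\max_{v\ge0}(B_v-\lambda v)=\sum_il_i(\lambda_i-\lambda)^+ .$$
Recall that $\lambda S(\lambda)$ is exponentially distributed with mean $\frac12$.
\begin{lemme}\label{laplace}
Fix $b>0$ and let $F(u)=\int_0^b\max_{v\le u}(B_v-\lambda v)\,d\lambda$. If $b^2u\ge1$ and $0<\theta<1$, then
$$\e\,e^{\theta F(u)}\le e^{1/2}(e^2b^2u)^{\psi(\theta)/2}.$$
\end{lemme}
\begin{proof}
Let $a=u^{-1/2}\le b$. For $\lambda\le a$ and $v\le u$ we have $B_v-\lambda v\le S(a)+(a-\lambda)u$. Therefore $F(u)\le\frac12+F'$, where
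$$F'=aS(a)+\int_a^bS(\lambda)\,d\lambda=\sum_i\frac{\zeta_i^2}2h(\lambda_i),\qquad
h(\lambda)=\Big(1-\frac{a^2}{\lambda^2}\Big)^+-\Big[\Big(1-\frac b\lambda\Big)^+\Big]^2 .$$
We have $0\le h\le1$. Taking expectations gives $\int_0^\infty h(\lambda)\,d\lambda/\lambda=2\e F'=1+\log(b/a)$. The function $\psi$ is convex and vanishes at $0$, so Campbell's formula gives
$$\log\e\,e^{\theta F'}=\int_0^\infty\psi(\theta h(\lambda))\frac{d\lambda}\lambda\le\psi(\theta)\big(1+\log(b/a)\big).\qedhere$$
\end{proof}
\begin{proof}[Proof of Theorem \ref{bern}]
Let $b=\sqrt{z/\rho}$, so that $b^2u=N\ge1$. Suppose that $t$ and $K$ are as in the definition of $E(\mathcal K)$, and put $\kappa=\sqrt{z/(V^K_t+\rho(K^*_t)^2)}$. Then $\kappa M^K_t>z$, $\kappa^2V^K_t\le z$ and $\kappa K^*_t\le b$. By \eqref{layer},
\begin{equation}\label{key}
\frac z2<\kappa M^K_t-\frac{\kappa^2}2V^K_t=\int_0^{\kappa K^*_t}\big(M(I_{\lambda/\kappa})-\lambda A(I_{\lambda/\kappa})\big)\,d\lambda .
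\end{equation}
If $K$ is nondecreasing, the intervals $I_y$ start at $0$. The right-hand side is then at most $F(u)$, and the first bound follows from Lemma \ref{laplace} and Markov's inequality.

If $K$ is nonincreasing, the intervals $I_y$ end at $t$. The right-hand side of \eqref{key} is then at most $G(A_t)$, where
$$G(v)=\int_0^b\max_{r\le v}\big(B_v-B_r-\lambda(v-r)\big)\,d\lambda .$$
By time reversal $G(v)$ has the law of $F(v)$, and $F(v)\le F(u)$ for $v\le u$. For $v\le v'$ we have
$$G(v')\ge G(v)+b(B_{v'}-B_v)-b^2(v'-v)/2 .$$
As $\theta(1-\theta)\le\frac14$, the process $\exp(\theta G(v)+b^2v/8)$ is a submartingale. Divide $[0,u]$ into at most $2N$ intervals of length at most $b^{-2}$, and apply Doob's inequality on each of them. This gives
$$\p\Big(\max_{v\le u}G(v)>z/2\Big)\le2Ne^{1/8}e^{-\theta z/2}\,\e\,e^{\theta F(u)} .$$
The second bound follows since $2e^{5/8}<4$.
\end{proof}

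\section{Proof of Theorem \ref{law}}
\subsubsection*{Upper bounds}
We apply Theorem \ref{bern} to $M$ and $-M$, with $u=u_n=2^n$ and $z=c\log u_n$, and we use it for the times at which $u_{n-1}<A_t\le u_n$.

For $\mathcal K^\uparrow$ take $\rho=1$. The probabilities are summable if $c>\psi(\theta)/\theta$, and $\psi(\theta)/\theta\to\frac12$ as $\theta\to0$. The Borel--Cantelli lemma gives the upper bound $1/\sqrt2$ in (i). Now let $K(r)=r^\a$ with $\a>0$, or $K(r)=\log(1+r)$. Since $V^K_t\ge K(t-s)^2A_s$ for every $s\le t$, we have
\begin{equation}\label{negl}
(K^*_t)^2/V^K_t\longrightarrow0\quad\text{on }\{A_\infty=\infty\}.
\end{equation}
This proves \eqref{plus}.

For $\mathcal K^\downarrow$ take $\theta=\frac34$, so that $\psi(\theta)=1$, and $\rho=u_n^{-2\eps}$ with $\eps\ge0$. The probabilities are $O\big(n^{3/2}u_n^{3(1+2\eps)/2-3c/8}\big)$, which is summable if $c>4(1+2\eps)$. With $\eps=0$ we obtain the upper bound $2$ in (i).

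To prove \eqref{minus}, take $\eps>0$ and the kernel $K_n(r)=\min(r^\a,u_n^\eps)$. Almost surely, for $n$ large and $A_t\le u_n$,
$$|M^{K_n}_t|\le\sqrt{c\,(1+V^{(\a)}_t)\log u_n}.$$
Fix $\delta\in(|\a|,\frac12)$. The $\delta$-H\"older constant of $B$ on $[j,j+2]$ has Gaussian tails, so its maximum over the integers $j\le u_n$ is almost surely $O(n)$. For the kernel $r^\a$ we have $A(I_y)\le c_\infty^2y^{1/\a}$. Hence, uniformly over the times with $A_t\le u_n$,
$$|M^{(\a)}_t-M^{K_n}_t|\le\int_{u_n^\eps}^\infty|M(I_y)|\,dy\le O(n)\int_{u_n^\eps}^\infty y^{-\delta/|\a|}dy\longrightarrow0 .$$
Letting $\eps\to0$ and $c\to4$ proves \eqref{minus}.

\subsubsection*{Equality in (i)}
A monotone function $w\ge0$ on $[0,A_t]$ defines a kernel by $K(r)=w(A_{(t-r)^+})$. Conversely, a kernel defines the weight $w(v)=K(t-\inf\{s:A_s=v\})$, and $\sup w\le K^*_t$. In both cases $M^K_t=\int_0^{A_t}w\,dB$ and $V^K_t=\int_0^{A_t}w^2dv$. So the upper limit in (i) equals
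$$\limsup_{u\to\infty}\ \sup_w\frac{|\int_0^uw\,dB|}{\sqrt{(\int_0^uw^2dv+\sup w^2)\log u}},$$
where $w$ is nonincreasing for $\mathcal K^\uparrow$ and nondecreasing for $\mathcal K^\downarrow$. This is a function of $B$ alone, so it suffices to prove the lower bound for one martingale. The two logarithmic kernels of Theorem \ref{sharp}, together with \eqref{negl}, provide it. The proof of Theorem \ref{sharp} does not use Theorem \ref{law}.\qed

\section{Proof of Theorem \ref{sharp}}
We say that $M$ \emph{runs} when $\xi=1$ and \emph{pauses} when $\xi=0$. Our examples are given by rules of the following form: when the clock reaches a certain stopping time $v$ of $B$, called a \emph{mark}, pause for a duration determined by $(B_r)_{r\le v}$. There will be finitely many marks in each bounded clock interval. Such a rule defines $\xi$ from $W$ by induction on the pauses. It also expresses $A$ and $M$ as functionals of $B$, so we may compute with a fixed Brownian motion $B$.

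We proceed in stages, each of which uses a deterministic amount of clock. Within a stage that starts at time $T$, we count the clock from $A_T$, and we write $B$ for the new Brownian motion $B_{A_T+\cdot}-B_{A_T}$.

\subsubsection*{Case (i): increasing kernels}
Fix $q>1$ and integers $m,n\ge1$. Put $\lambda_j=q^{-j}$ and $u=nq^{2n}$. For $0\le j<n$, the marks of index $j$ are those among the times
$$\inf\Big\{v:B_v-\lambda_jv=\frac i{m\lambda_j}\Big\},\qquad1\le i\le m^2,$$
which do not exceed $u$. Let $w(v)$ be the largest $\lambda_j$ such that $(v,u]$ contains a mark of index $j$, and let $w(v)=0$ if there is none.
\begin{lemme}\label{up}
For every $\mu\in(0,\frac14)$ one can choose $q$ and $m$ such that, with probability tending to $1$ as $n\to\infty$,
$$\int_0^uw\,dB\ge\mu\log u+\frac12\int_0^uw^2dv .$$
\end{lemme}
\begin{proof}
Each finite hitting time above is at most $\sup\{v:B_v\ge\lambda_nv\}$. By scaling, this is less than $u$ with probability tending to $1$. We work on that event.

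Let $v_j$ be the last mark of index at most $j$, or $0$ if there is none. At a mark of index $j'$, the process $B_v-\lambda v$ is at its running maximum for $\lambda=\lambda_{j'}$, hence for every $\lambda\le\lambda_{j'}$. Consequently, for $\lambda\le\lambda_j$,
$$B_{v_j}-\lambda v_j\ge\max_{v\le v_j}(B_v-\lambda_jv)\ge\lambda_j^{-1}\chi(\lambda_jS(\lambda_j)),\qquad\chi(x)=\min(\lfloor mx\rfloor/m,\,m).$$
The set $\{w>\lambda\}$ is $[0,v_j)$ if $\lambda_{j+1}\le\lambda<\lambda_j$, and it is $[0,v_{n-1})$ if $\lambda<\lambda_n$. Integrating over $\lambda$ as in \eqref{key}, we get
$$\int_0^uw\,dB-\frac12\int_0^uw^2dv\ge(1-q^{-1})\sum_{j<n}\chi(\lambda_jS(\lambda_j)).$$
Brownian scaling is ergodic and $\log u\sim2n\log q$. So the right-hand side divided by $\log u$ tends almost surely to $(1-q^{-1})\,\e\chi(S(1))/(2\log q)$. This limit tends to $\frac14$ as $q\to1$ and $m\to\infty$.
\end{proof}
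Let $K(r)=r^\a$, or $K(r)=\log(1+r)$. In the second case we write $\a=0$ in the notation below. A stage consists in running for $u$ units of clock, with a pause of length $K^{-1}(R\lambda_j)$ at each mark of index $j$. Here $R$ is a large parameter. Let $t$ be the time at which the stage ends. Put $w_0=w$, $\Lambda_0=1$, and for $\a>0$
$$w_\a(v)=\Big(\sum_{\text{marks in }(v,u]}\lambda_j^{1/\a}\Big)^\a,\qquad\Lambda_\a=\Big(\frac{m^2}{1-q^{-1/\a}}\Big)^\a,$$
where $j$ is the index of the mark. Then $w\le w_\a\le\Lambda_\a w$. Both $w$ and $w_\a$ are constant between consecutive marks and vanish after the last one. Since $B$ is at its running maximum at each mark, its increments up to the first mark and between marks are nonnegative. Hence
\begin{equation}\label{compare}
\int_0^uw_\a\,dB\ge\int_0^uw\,dB,\qquad\int_0^uw_\a^2dv\le\Lambda_\a^2\int_0^uw^2dv .
\end{equation}

Let $R\to\infty$ with $n$ fixed. The weight $K(t-s)/R$ converges uniformly to $w_\a(v)$ at clock $v$ of the present stage, and to $w_\a(0)\le\Lambda_\a$ for $s\le T$. These weights are monotone, so
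$$\frac{M^K_t}R\to w_\a(0)M_T+\int_0^uw_\a\,dB,\qquad\frac{V^K_t}{R^2}\to w_\a(0)^2A_T+\int_0^uw_\a^2dv .$$
Put $J=A_T+\int_0^uw^2dv$. The second limit is at most $\Lambda_\a^2J$. On the event of Lemma \ref{up}, the first is at least
$$\mu\log u-C+J/2\ge\sqrt{2J(\mu\log u-C)}$$
as soon as $\mu\log u>C$, where $C=\Lambda_\a|M_T|+A_T/2$ does not depend on $n$. At the $k$-th stage we can therefore choose $n$, and then $R$, so that
$$\p\Big(\frac{M^K_t}{\sqrt{V^K_t\log A_t}}\ge\frac{\sqrt{2\mu}}{\Lambda_\a}-\frac1k\Big)\ge1-2^{-k}.$$
The Borel--Cantelli lemma gives the result with $\gamma_\a=\sqrt{2\mu}/\Lambda_\a$. For fixed $q$ and $m$ we have $\Lambda_\a\to1$ as $\a\downarrow0$. Letting $\mu$ tend slowly to $\frac14$ as $\a\downarrow0$, we get $\gamma_\a\to1/\sqrt2$. For the logarithmic kernel we let $\mu\to\frac14$ along the stages.

\subsubsection*{Case (ii): decreasing kernels}
Let $K(r)=r^\a$ or $K(r)=1/\log(e+r)$. The contributions of $[0,T]$ to $|M^K_t|$ and $V^K_t$ are at most $2K(t-T)\sup_{s\le T}|M_s|$ and $K(t-T)^2A_T$. We begin each stage with a pause long enough to keep both below $1$ from then on.

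The constant $\sqrt2$ is simple. Let the $k$-th stage be a single run of length $\log(k+1)$. At its end $M^K_t\ge\sigma_k\zeta_k-1$ and $V^K_t\le\sigma_k^2+1$, where $\sigma_k\to\infty$ is deterministic and the $\zeta_k$ are independent standard Gaussian variables. Moreover $\log A_t\sim\log k$ and $\limsup\zeta_k/\sqrt{\log k}=\sqrt2$.

To approach $2$ we need a large deviation at every scale. Fix an integer $L\ge2$ and let $\Pi$ be the projection of $\mathbf R$ onto $[L^{-1/2},1]$. For $1\le d<L$ and independent standard Gaussian variables $z_1,\dots,z_d$, put
\begin{equation}\label{iso}
\ell_j=\Pi\Big(\max_{i\le j}\frac{z_i+\dots+z_j}{j-i+1}\Big),\qquad w_i=\min_{i\le j\le d}\ell_j,\qquad Y_d=\sum_{i=1}^d\Big(w_iz_i-\frac{w_i^2}2\Big).
\end{equation}
Note that $\ell_j$ depends only on $z_1,\dots,z_j$.

We use the following theorem, which goes back to Sparre Andersen and Spitzer (see \cite{apru}). Consider the unordered faces of the greatest convex minorant of the walk with steps $z_1,\dots,z_d$. Their lengths $l$ are distributed as the cycle lengths of a uniform permutation of $d$ points. Given the lengths, their increments are $\sqrt l\,\zeta$, with independent standard Gaussian variables $\zeta$.
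\begin{lemme}\label{ld}
For every $x\in(0,2)$ there is $\delta>0$ such that $\p(Y_d\ge x\log L)\ge L^{-1+\delta}$ for all large $L$ and all $d\in[L/2,L)$.
\end{lemme}
\begin{proof}
Let $[a,b]$ be the face that contains $[i-1,i]$, and let $\sigma$ be its slope. Every chord from $a$ to a point $j\ge i$ has slope at least $\sigma$, and every chord ending at $b$ has slope at most $\sigma$. Thus $w_i=\Pi(\sigma)$, and
$$Y_d=\sum_{\text{faces}}\ \max_{\sqrt{l/L}\le y\le\sqrt l}\Big(y\zeta-\frac{y^2}2\Big).$$
With $\Sigma=\frac12\sum_{\text{faces}}(\zeta^+)^2$, it follows that
\begin{equation}\label{loss}
0\le\Sigma-Y_d\le\sum_{\text{faces}}\Big(\frac12\big[(\zeta-\sqrt l)^+\big]^2+\sqrt{l/L}\,|\zeta|+\frac l{2L}\Big).
\end{equation}

Choose $s\in(1,2)$ with $s^3/4>x$. Put $\theta=1-s^{-2}$ and $\vartheta=\e\,e^{\theta(\zeta^+)^2/2}=(1+s)/2$. The generating function of the number of cycles gives
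$$Z_d:=\e\,e^{\theta\Sigma}=\prod_{i=1}^d\Big(1+\frac{\vartheta-1}i\Big)\asymp d^{\,(s-1)/2}.$$
Let $d\mathbf Q=Z_d^{-1}e^{\theta\Sigma}d\p$. Differentiating $\log Z_d$ twice in $\theta$ shows that, under $\mathbf Q$, the variable $\Sigma$ has mean $\frac{s^3}4\log d+O(1)$ and variance $O(\log d)$. Under $\mathbf Q$ the expected number of faces of length $l$ is $\vartheta Z_{d-l}/(lZ_d)\le\vartheta/l$. Given the lengths, each $\zeta$ has the density $\vartheta^{-1}e^{\theta(\zeta^+)^2/2}\varphi(\zeta)$, which has Gaussian tails. By \eqref{loss},
$$\e_{\mathbf Q}(\Sigma-Y_d)\le C\sum_{l<L}\frac1l\Big(\frac1l+\sqrt{l/L}\Big)=O(1).$$
So, for each $\eps>0$ and uniformly in $d\in[L/2,L)$, with $\mathbf Q$-probability tending to $1$,
$$x\log L\le Y_d\le\Sigma\le(s^3/4+\eps)\log L .$$
Returning to $\p$, we find for large $L$
$$\p(Y_d\ge x\log L)\ge\tfrac12Z_dL^{-\theta(s^3/4+\eps)}\ge cL^{-(s^3-3s+2)/4-\eps}.$$
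Finally $(s^3-3s+2)/4<1$, because $1<s<2$.
\end{proof}

\emph{A good clock value.} Fix $x\in(0,2)$. Consider $d$ consecutive clock intervals $I$ of the same length. Let $z_1,\dots,z_d$ be the increments of $B$ over them, divided by $\sqrt{|I|}$. Call this group of intervals \emph{good} if $Y_d\ge x\log L$ and if, on each $I$, the path stays within $L\sqrt{|I|}$ of its value at the left endpoint. Let $p_d$ be the probability of this event. The second requirement fails with probability at most $2Le^{-L^2/2}$. By Lemma \ref{ld} we can fix $L$ such that
$$\bar p:=\sum_{d=1}^{L-1}p_d>1 .$$

A stage uses the clock interval $[0,\Delta L^n]$, where $\Delta\ge1$. The cells of generation $k$ are the intervals $[i\Delta L^k,(i+1)\Delta L^k)$. Let $U=\Delta\sum_{k=0}^{n-1}d_kL^k$, with all digits $d_k\in\{1,\dots,L-1\}$. Then $[0,U)$ consists of a group of $d_{n-1}$ cells of generation $n-1$, followed by a group of $d_{n-2}$ cells of generation $n-2$, and so on. Call $U$ good if these $n$ groups are good, and let $\mathcal N$ be the number of good $U$.

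By independence, $\e\mathcal N=\bar p^{\,n}$. Let $k$ be the highest position at which the digits of $U\ne U'$ differ. Their groups of generation greater than $k$ coincide, and their groups of generation less than $k$ lie in two different cells of generation $k$. Dropping the conditions of generation $k$, we obtain
$$\e\mathcal N^2\le\bar p^{\,n}+L^2\sum_{k=0}^{n-1}\bar p^{\,n-1-k}\,\bar p^{\,2k}\le\bar p^{\,2n}\Big(1+\frac{L^2}{\bar p-1}\Big).$$
Hence $\p(\mathcal N\ge1)$ is bounded below by a positive constant that does not depend on $n$ or $\Delta$.

\emph{The pauses.} Put $\pi_k=K^{-1}((\Delta L^k)^{-1/2})$. We require
\begin{equation}\label{lac}
\pi_0\ge\Delta,\qquad\pi_{k+1}\ge2L\pi_k\ \ (k\ge0),\qquad K(4L^2r)\ge(1-\eta)K(r)\ \ (r\ge\pi_0).
\end{equation}
For $K(r)=r^\a$ with $-\frac14\le\a<0$, this holds with $\Delta=1$ and $\eta=1-(4L^2)^\a$. For the logarithmic kernel it holds with any $\eta>0$, provided that $\Delta$ is large.

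The marks are the points $v=i\Delta$ with $0<i<L^n$. The generation of such a mark is the largest $k$ such that $L^k$ divides $i$. The mark is then the right endpoint of the $j$-th cell of generation $k$ inside a cell of generation $k+1$, for some $j<L$. Compute $\ell_j$ by \eqref{iso} from the normalized increments over these first $j$ cells, and put $\ell(v)=(\Delta L^k)^{-1/2}\ell_j$. At $v$ we pause for the time $K^{-1}(\ell(v))$, which lies in $[\pi_k,\pi_{k+1}]$.

Let $U$ be good and let $t$ be the end of the pause at $U$. Let $v$ belong to the $i$-th cell of the group of generation $k$ in $[0,U)$. All marks in $(v,U]$ have generation at most $k$, and those of smaller generation satisfy $\ell\ge(\Delta L^k)^{-1/2}$. Therefore
$$w(v):=\min_{\text{marks }v'\in(v,U]}\ell(v')=(\Delta L^k)^{-1/2}w_i,$$
with $w_i$ given by \eqref{iso} for that group. Summing over the groups gives
\begin{equation}\label{ideal}
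\int_0^Uw\,dB-\frac12\int_0^Uw^2dv\ge nx\log L .
\end{equation}

We compare $w$ with the weight $\tilde w(v)$ that $M^K_t$ actually gives to $dB_v$. The longest pause in $(v,U]$ has length $r=K^{-1}(w(v))\ge\pi_k$. There are at most $L^{k+1-j}$ marks of generation $j$ in $(v,U]$. By \eqref{lac}, the time elapsed between clock $v$ and time $t$ lies between $r$ and
$$\Delta L^{k+1}+Lr+\sum_{j<k}L^{k+1-j}\pi_{j+1}\le L\pi_k+Lr+2L^2\pi_k\le4L^2r .$$
Thus $(1-\eta)w\le\tilde w\le w$. On each cell $I$ of our groups, the function $w-\tilde w$ is nonincreasing, with values in $[0,\eta|I|^{-1/2}]$. Since the group is good, $|\int_I(w-\tilde w)\,dB|\le\eta L$. There are fewer than $nL$ such cells. From \eqref{ideal} and the bounds on the earlier stages we get
$$M^K_t\ge\tfrac12(1+V^K_t)+h_n,\qquad h_n=n(x\log L-\eta L^2)-2 .$$
When $h_n\ge0$ this implies $M^K_t\ge\sqrt{2h_n(1+V^K_t)}$.

Now let $n$ tend to infinity along the stages, so fast that $\log A_t\le(1+o(1))\,n\log L$ during each stage. The events $\{\mathcal N\ge1\}$ of the different stages are independent, so almost surely infinitely many of them occur. If $\eta L^2<x\log L$, the upper limit in (ii) is therefore at least
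$$\sqrt{2x-2\eta L^2/\log L}.$$
For the power kernel, $\eta\to0$ as $\a\uparrow0$ with $x$ and $L$ fixed. As $x<2$ is arbitrary, we can take $\gamma_\a\to2$. For the logarithmic kernel, choose a sequence of parameters $(x,L,\eta,\Delta)$ along which the last display tends to $2$, and use each of them in infinitely many stages.\qed

\section{Proof of Theorem \ref{slln}}
Part (i) follows at once from Theorem \ref{law}(ii).

For (ii), fix $\mu$, $q$ and $m$ as in Lemma \ref{up}. We use the stages of Case (i) with $R=1$. During the runs we now take $\xi=\sqrt{u/\eta}$ with $\eta\in(0,1)$, so that the total running time of a stage is $\eta$. The runs and pauses of a stage then last at most $D=1+m^2/(1-q^{-1/\a})$.

Start with $\xi=1$ on $[0,1]$. Suppose that $M$ has been built up to a deterministic time $T$, with $A_T\ge1$ deterministic. Given $n$, pause until the time $T'$ defined by
$$(T'-T)^{2\a}A_T=\eps^{-1}\log(A_T+u).$$
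Then perform the stage, which ends at some time $t$, and pause until $T'+D$. From time $T'$ until the first run of the next stage, we have $V^{(\a)}\ge\eps^{-1}\log(A_T+u)\ge\eps^{-1}\log A$. This proves the second assertion.

As $n\to\infty$ we have $(T'+D)^{2\a}A_T\sim\eps^{-1}\log u$, and this quantity bounds the contribution of $[0,T]$ to $V^{(\a)}_t$. By \eqref{layer}, the contribution of $[0,T]$ to $|M^{(\a)}_t|$ is at most $(T'+D)^\a\sup_{s\le T}|M_s|=O(\sqrt{\log u})$. As $\eta\to0$, the contributions of the present stage tend to $\int_0^uw_\a\,dB$ and $\int_0^uw_\a^2dv$. By Lemma \ref{up} and \eqref{compare}, at the $k$-th stage we can choose $n$, and then $\eta$, so that with probability at least $1-2^{-k}$
$$M^{(\a)}_t\ge\frac\mu2\log u+\frac12\int_0^uw^2dv,\qquad V^{(\a)}_t\le\frac2\eps\log u+\Lambda_\a^2\int_0^uw^2dv .$$
Hence $\limsup M^{(\a)}_t/V^{(\a)}_t\ge\min(\mu\eps/4,\Lambda_\a^{-2}/2)$ almost surely. The stages occupy deterministic intervals of length at least $1$, and each adds at least $1$ to the clock. So $\xi$ is bounded on bounded intervals and $A_\infty=\infty$.\qed

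\section{Proof of Proposition \ref{one}}
The function $x\varphi(x)/\Phi(x)$ attains its maximum at $x_0$, where it equals $g=1-x_0^2$. Define $f$ by $f(0)=0$ and
$$f'(x)=g\,\Phi(x)/\varphi(x)\ \text{ for }x\le x_0,\qquad f'(x)=x\ \text{ for }x\ge x_0 .$$
Then $f$ is of class $C^2$, and
\begin{equation}\label{hjb}
x^+\le f'(x)\le\max(1,x),\qquad f''(x)-xf'(x)\le g,
\end{equation}
with equality in the last inequality for $x\le x_0$.

\subsubsection*{Upper bound}
Let $Y_t=\int_0^tA_s\,ds=\int_0^t(t-s)\,dA_s$. Then $V^{(1)}_t=2\int_0^tY_s\,ds$ and $Y_t^2\le V^{(1)}_tA_t$. For $\kappa>0$ put
$$J_t=\kappa M^{(1)}_t-\frac{\kappa^2}2V^{(1)}_t=\int_0^t\kappa(M_s-\kappa Y_s)\,ds,\qquad Z_t=\frac{M_t-\kappa Y_t}{\sqrt{A_t}} .$$
Let $\tau_j$ be the first time at which $A=e^j$. If $\kappa$ is known at time $\tau_j$, then It\^o's formula and \eqref{hjb} give, for $t\ge\tau_j$,
\begin{equation}\label{ito}
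J_t-J_{\tau_j}\le f(Z_{\tau_j})-f(Z_t)+\frac g2\log\frac{A_t}{e^j}+\int_{\tau_j}^t\frac{f'(Z_s)}{\sqrt{A_s}}\,dM_s .
\end{equation}
Given $n$, we use this for $0\le j<n$ and $\kappa=e^{i/n}/Y_{\tau_j}$, with $0\le i\le n^2$. If $f'$ is replaced by $\min(f',\log n)$, these $n(n^2+1)$ stochastic integrals have bracket at most $n\log^2n$ up to time $\tau_n$. By the exponential inequality and the Borel--Cantelli lemma, they are all bounded by $n^{2/3}$ for large $n$. By the law of the iterated logarithm, $|M|/\sqrt A\le\log n$ on $[\tau_0,\tau_n]$ for large $n$, so the truncation has no effect.

Fix $c>g$. Suppose that $M^{(1)}_t\ge\sqrt{cnV^{(1)}_t}$ for some $t$ with $e^{n-1}\le A_t<e^n$ and $n$ large. Put $\kappa_0=\sqrt{cn/V^{(1)}_t}$. Then $\kappa_0Y_t\le\sqrt{cnA_t}\le e^n$, and
\begin{equation}\label{big}
J_t\ge cn/2-O(1)\qquad\text{for all }\kappa\in[e^{-1/n}\kappa_0,\kappa_0].
\end{equation}
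Let $j\ge0$ be the least index with $\kappa_0Y_{\tau_j}\ge1$. We claim that $J_{t\wedge\tau_j}\le O(\log^2n)$, uniformly in $\kappa\le\kappa_0$. First, $J_{\tau_0}\le(M^{(1)}_{\tau_0})^2/(2V^{(1)}_{\tau_0})$. If $j\ge1$, write $dJ=(M-\kappa Y)\,d(\kappa Y)/A$. On $[\tau_0,\tau_{j-1}]$ we have $\kappa Y\le1$, so $J$ increases by at most $\sup_{s\ge\tau_0}|M_s|/A_s<\infty$. The interval $[\tau_{j-1},\tau_j]$ matters only if $j\le n$, and on it $J$ increases by at most $\frac12e^{1-j}\sup_{[\tau_{j-1},\tau_j]}M^2=O(\log^2n)$. This proves the claim.

By \eqref{big}, it follows that $\tau_j<t$. So $j<n$ and $1\le\kappa_0Y_{\tau_j}\le e^n$, and one of our values $\kappa=e^{i/n}/Y_{\tau_j}$ lies in $[e^{-1/n}\kappa_0,\kappa_0]$. For this value $f(Z_{\tau_j})\le O(\log^2n)$ and $-f(Z_t)\le|Z_t|\le\log n+\sqrt{cn}$. Thus \eqref{ito} gives $J_t\le gn/2+o(n)$, which contradicts \eqref{big}. The same argument applies to $-M$.

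\subsubsection*{Lower bound}
We use stages again. In a stage of clock length $u$, put
$$y_v=\max_{r\le v}\big(B_r-x_0\sqrt{1+r}\big)^+,\qquad Z_v=\frac{B_v-y_v}{\sqrt{1+v}},\qquad w(v)=\int_v^u\frac{dy_r}{1+r}.$$
Then $Z\le x_0$, with equality on the support of $dy$. Fubini's theorem and It\^o's formula give
$$\int_0^uw\,dB-\frac12\Big(\int_0^uw^2dv+w(0)^2\Big)=\int_0^u\frac{Z_v\,dy_v}{\sqrt{1+v}}
=\frac g2\log(1+u)-f(Z_u)+\int_0^u\frac{f'(Z_v)}{\sqrt{1+v}}\,dB_v .$$
Here $f(Z_u)\le f(x_0)$, and the last integral has variance at most $\log(1+u)$. So for every $\mu<g/2$, the inequality of Lemma \ref{up} holds for this $w$ with probability tending to $1$ as $u\to\infty$. Moreover $w(0)\le\int_0^\infty dy_r/(1+r)<\infty$ almost surely.

Define $A$ by letting the clock of the stage reach $v$ at time $T+v+R\int_0^vdy_r/(1+r)$. This is an adapted continuous time change with $A_t\le t$, so it defines a continuous martingale. If $t$ is the end of the stage, the weight $(t-s)/R$ converges uniformly to $w$ as $R\to\infty$, and to $w(0)$ for $s\le T$. We conclude as in Case (i) of the proof of Theorem \ref{sharp}, with $1$ in place of $\Lambda_\a$ and with $\mu\to g/2$ along the stages. The earlier stages contribute only the bounded terms $w(0)M_T$ and $w(0)^2A_T$. The upper limit is therefore at least $\sqrt g$.\qed

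\end{document}
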